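\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\hx}{\widehat{x}}
\newcommand{\topic}[1]{\par\vspace{2mm}\noindent{\bf #1:}}

\begin{document}

\title{\bf Summing Twice: A Simpler Unified Analysis of\\
Nonconvex Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Richt\'arik (2020) proved one complexity theorem that covers SGD and many of its variance-reduced and compressed variants on smooth nonconvex problems. Their proof constructs a Lyapunov function, telescopes its expanding recursion with geometric weights, and then estimates the resulting exponential factor. We prove the theorem, with the same assumptions, stepsize and constants, without these three steps. We sum the one-step inequalities up to time $t$ and add the results over $t=0,\dots,K$. The function values, which cause the expansion, then cancel. The proof needs no auxiliary lemma, and it gives a rule for choosing the output iterate that depends only on the iteration budget $K$.
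\end{abstract}

\tableofcontents

\section{Introduction}

We revisit the analysis of stochastic gradient methods for the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is smooth and bounded below but need not be convex. In federated learning $f=\frac1m\sum_{i=1}^m f_i$ averages the losses of $m$ workers, and each $f_i$ is an expectation or a finite sum. The goal is an \emph{$\epsilon$-solution}, that is, a random point $\hx$ with $\E[\|\nabla f(\hx)\|]\le\epsilon$.

\subsection{Unified setting}

Many methods for \eqref{eq:prob} take steps $x^{k+1}=x^k-\eta g^k$ and differ only in the estimator $g^k$. Li and Richt\'arik \cite{LR} treat them together through the following condition, in which $\E_k$ is the expectation given the history before $g^k$ is drawn.

\begin{assumption}[Gradient estimator \cite{LR}]\label{asp:est}
There are constants $A_1,A_2,B_1,B_2,C_1,C_2,D_1\ge0$ and $\rho>0$, and random variables $\sigma_k^2\ge0$, such that for every $k$ we have $\E_k[g^k]=\nabla f(x^k)$ and
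\begin{align}
\E_k[\ns{g^k}]&\le 2A_1(f(x^k)-f^*)+B_1\ns{\nabla f(x^k)}+D_1\sigma_k^2+C_1,\label{eq:g}\\
\E_k[\sigma_{k+1}^2]&\le(1-\rho)\sigma_k^2+2A_2(f(x^k)-f^*)+B_2\ns{\nabla f(x^k)}+C_2.\label{eq:sigma}
\end{align}
\end{assumption}

Their main theorem \cite[Theorem 1]{LR} bounds the number of iterations needed for an $\epsilon$-solution in terms of the smoothness constant $L$ and the combinations
\begin{equation}\label{eq:ABC}
A:=A_1+D_1A_2\rho^{-1},\qquad B:=B_1+D_1B_2\rho^{-1},\qquad C:=C_1+D_1C_2\rho^{-1}.
\end{equation}

When the variance is bounded, a single summation of the descent inequality suffices, as in Ghadimi and Lan \cite{GL}. The difficulty under Assumption~\ref{asp:est} is a feedback loop: the noise grows with $f(x^k)-f^*$, and the noise can in turn increase $f(x^k)$. The proof in \cite[Appendix A.1]{LR} deals with this in three steps.
\begin{enumerate}
\item It introduces the Lyapunov function $f(x^k)-f^*+\alpha\sigma_k^2$, of the kind used by Gorbunov et al.\ \cite{GHR} in the convex case, and chooses $\alpha$ so that the recursion closes. The recursion has the factor $\beta=1+L\eta^2A\ge1$.
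\item It telescopes with the weights $\beta^{K-1-k}$ and samples the output with these weights. Khaled and Richt\'arik \cite[Lemma 2]{KR} used this weighting for $D_1=0$, adapting an idea from convex analyses such as \cite{Stich}.
\item It bounds $\beta^K/\sum_{k<K}\beta^k$ through an exponential estimate.
\end{enumerate}
To our knowledge, this has remained the simplest proof of the full statement. The later analysis of Dutta et al.\ \cite{Dutta}, for $D_1=0$, also unrolls the expanding recursion. For noise that grows with $\ns{x^k-x^0}$, Wu \cite{Wu} closes a similar feedback loop by absorbing a maximum over the run. That device applies here too, but it loses the constants of the theorem (see the end of Appendix~\ref{app:main}).

\subsection{Our contributions}

We show that \emph{the growth of $f(x^k)$ does not have to be estimated at all}. Write $\delta_k:=\E[f(x^k)-f^*]$ and $r_k:=\E[\ns{\nabla f(x^k)}]$. Plain summation of the hypotheses up to any time $t\le K$ gives
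\[
\delta_t+\frac{\eta}{2}\sum_{k<t}(r_k-L\eta C)\;\le\;\Delta_0'+\frac1K\sum_{k<t}\delta_k,
\]
where $\Delta_0'$ measures the initial error. The classical argument uses only $t=K$ and discards $\delta_t$. We keep $\delta_t$ and add the inequalities for all $t$. The $\delta$'s on the left then cancel those on the right. What remains bounds the average of $r_k$ over all pairs $k<t$, and Algorithm~\ref{alg:main} realizes this average by drawing a random pair.

\begin{algorithm}[h]
\caption{Stochastic gradient framework of \cite{LR}, with the output chosen by a random pair}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE starting point $x^0$, stepsize $\eta>0$, integer budget $K\ge1$
\FOR{$k=0,1,\dots,K-1$}
\STATE Form the estimator $g^k$ and set $x^{k+1}=x^k-\eta g^k$
\ENDFOR
\STATE Independently of the run, draw $(k,t)$ uniformly from the integer pairs with $0\le k<t\le K$
\RETURN $\hx=x^k$
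\end{algorithmic}
\end{algorithm}

\topic{Simplicity}
The three steps above are replaced by the observation that each $\delta_k$ occurs at most $K$ times in a double sum. There is no Lyapunov function, no parameter to tune and no recursion to unroll. Table~\ref{tab:proofs} compares the arguments.

\topic{Strength}
We obtain \cite[Theorem 1]{LR} with its stepsize and constants, together with the mean-square bound on which its proof ends. The factor $\ln2$ in the stepsize, which comes from the exponential estimate, can be raised to $1$. The statement in \cite{LR} leaves the choice of $\hx$ to the proof. Our $\hx$, like theirs, is an iterate drawn independently of the run, but its index has a different distribution, which involves no problem constant. The separate results of \cite{LR} under the PL condition are not treated here.

\topic{Related ideas}
The summed descent inequality and the random output are from \cite{GL}. Bounding the accumulated variance directly is familiar from double-loop methods, e.g., \cite{SpiderBoost}. Our second summation is Ces\`aro averaging, and it gives iterate $k$ the weight $K-k$. Linearly \emph{increasing} weights were used by Lacoste-Julien et al.\ \cite{LSB} to simplify a strongly convex analysis. The closest relative of our cancellation that we know is the geometrization lemma of Lei and Jordan \cite[Lemma A.2]{LJ}, applied to nonconvex problems in \cite{LJCJ}. It also turns an increment at a random time into a multiple of the value at that time. A geometric time is unbounded, however, whereas the theorem asks for a fixed budget. We have not found the present argument in the literature, even for $D_1=0$.

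\begin{table}[h]
\centering
\caption{Proofs of stationarity bounds when the noise grows with $f(x^k)-f^*$.}
\label{tab:proofs}
\vspace{1mm}
\small
\begin{tabular}{|l|l|l|l|}
\hline
Proof & Term $\sigma_k^2$ & Term $f(x^k)-f^*$ & Output index\\
\hline
\cite{KR} & not covered & geometric weights, exponential estimate & best index\\
\hline
\cite{Dutta} & not covered & unrolling, exponential estimate & best index\\
\hline
\cite{LR} & Lyapunov function & geometric weights, exponential estimate & random, uses $L,\eta,A,K$\\
\hline
This paper & summed & cancels & random, uses $K$\\
\hline
\end{tabular}
\end{table}

\section{Notation and Assumptions}\label{sec:notation}

\subsection{Notation}

The norm is Euclidean, $f^*:=\inf_x f(x)$ is finite, and $\sum_{k<t}$ runs over $k=0,\dots,t-1$. As in \cite{LR}, the initial data $x^0$ and $\sigma_0^2$ are deterministic, and
\[
\Delta_0:=f(x^0)-f^*,\qquad \Delta_0':=\Delta_0+\tfrac12L\eta^2D_1\rho^{-1}\sigma_0^2.
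\]
The symbols $A,B,C$ are those of \eqref{eq:ABC}. In a formula for the stepsize, a term with zero denominator is omitted, and at least one term is assumed to remain.

\subsection{Assumptions}

Besides Assumption~\ref{asp:est}, the main theorem needs only smoothness.

\begin{assumption}[$L$-smoothness]\label{asp:smooth}
For some $L>0$ and all $x,y\in\R^d$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.
\end{assumption}

Integrating $\nabla f$ along a segment gives the standard consequence
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\ns{y-x}.
\end{equation}
All expectations below are finite. Indeed, \eqref{eq:smooth} with $y=x-\nabla f(x)/L$ gives $\ns{\nabla f(x)}\le2L(f(x)-f^*)$. So if $f(x^k)$ and $\sigma_k^2$ are integrable, then so are $\ns{\nabla f(x^k)}$ and, by \eqref{eq:g}, \eqref{eq:sigma} and \eqref{eq:smooth}, also $\ns{g^k}$, $\sigma_{k+1}^2$ and $f(x^{k+1})$.

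\section{Main Unified Theorem and Simple Special Cases}

We state the theorem in Section~\ref{sec:main} and illustrate it on two methods in Section~\ref{sec:cases}. The proofs are in Appendices~\ref{app:main} and~\ref{app:cases}.

\subsection{Main unified theorem}\label{sec:main}

Part (ii) below is \cite[Theorem 1]{LR}, written with the abbreviations \eqref{eq:ABC}. Part (i) is the underlying bound for a general stepsize, which \cite{LR} derives for its own output rule under the stronger restriction $L\eta^2AK\le\ln2$.

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{asp:est} and~\ref{asp:smooth} hold, and let $\hx$ be the output of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(i)] If $L\eta B\le1$ and $L\eta^2AK\le1$, then
\begin{equation}\label{eq:bound}
\E[\ns{\nabla f(\hx)}]\le\frac{4\Delta_0'}{\eta K}+L\eta C.
\end{equation}
\item[(ii)] Let $\epsilon>0$. We have $\E[\|\nabla f(\hx)\|]\le\epsilon$ whenever
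\begin{equation}\label{eq:params}
\eta=\min\left\{\frac1{LB},\ \sqrt{\frac{\ln2}{LAK}},\ \frac{\epsilon^2}{2LC}\right\}
\quad\text{and}\quad
K\ge\frac{8\Delta_0'L}{\epsilon^2}\max\left\{B,\ \frac{12\Delta_0'A}{\epsilon^2},\ \frac{2C}{\epsilon^2}\right\}.
\end{equation}
\end{enumerate}
Part (ii) remains true if $\ln2$ is replaced by $1$ and $12$ by $8$.
\end{theorem}

The constants in Assumption~\ref{asp:est} may depend on $\eta$, as they do for L-SVRG, SAGA and DIANA in \cite{LR}. This does not affect the proof, in which $\eta$ and $K$ are fixed.

\topic{Remark}
Because there is no Lyapunov function, the proof needs no step-by-step control of the noise. It shows that part (i) holds, with $\Delta_0'=\Delta_0+\frac12L\eta^2S$, for every unbiased square-integrable estimator such that
\begin{equation}\label{eq:cumulative}
\sum_{k<t}\E[\ns{g^k}]\le S+\sum_{k<t}(2A\delta_k+Br_k+C)\qquad(0\le t\le K)
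\end{equation}
for some constants $S,A,B,C\ge0$. Assumption~\ref{asp:est} gives this with $S=D_1\rho^{-1}\sigma_0^2$.

\subsection{Simple special cases}\label{sec:cases}

\subsubsection{SGD method}

The case $D_1=0$ is the expected smoothness condition of Khaled and Richt\'arik \cite{KR}.

\begin{corollary}[SGD]\label{cor:sgd}
Let Assumption~\ref{asp:smooth} hold, and let $g^k$ be unbiased with $\E_k[\ns{g^k}]\le2A(f(x^k)-f^*)+B\ns{\nabla f(x^k)}+C$, where $A,B,C\ge0$. Then Algorithm~\ref{alg:main} returns an $\epsilon$-solution if
\[
\eta=\min\left\{\frac1{LB},\ \frac1{\sqrt{LAK}},\ \frac{\epsilon^2}{2LC}\right\}
\quad\text{and}\quad
K\ge\frac{8\Delta_0L}{\epsilon^2}\max\left\{B,\ \frac{8\Delta_0A}{\epsilon^2},\ \frac{2C}{\epsilon^2}\right\}.
\]
\end{corollary}

The bound of \cite[Corollary 1]{KR} has $12$ in place of each $8$ and concerns the best index.

\subsubsection{SVRG method}

Condition \eqref{eq:cumulative} lets us treat the original double-loop SVRG \cite{JZ} without designing a sequence $\sigma_k^2$. Let $f=\frac1n\sum_{i=1}^nf_i$. With epoch length $\ell$ and a fresh list $I_k$ of $b$ independent uniform indices, the estimator is
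\begin{equation}\label{eq:svrg}
g^k=\frac1b\sum_{i\in I_k}\bigl(\nabla f_i(x^k)-\nabla f_i(w^k)\bigr)+\nabla f(w^k),
\qquad w^k:=x^{\ell\lfloor k/\ell\rfloor}.
\end{equation}

\begin{corollary}[SVRG]\label{cor:svrg}
Suppose that $\frac1n\sum_{i=1}^n\ns{\nabla f_i(x)-\nabla f_i(y)}\le L^2\ns{x-y}$ for all $x,y$. With the estimator \eqref{eq:svrg}, $b=\ell^2$ and $\eta=\frac1{2L}$, Algorithm~\ref{alg:main} satisfies $\E[\ns{\nabla f(\hx)}]\le8L\Delta_0/K$.
\end{corollary}

For $\ell=\lceil n^{1/3}\rceil$ this recovers the known cost of $O(n+n^{2/3}L\Delta_0/\epsilon^2)$ component gradients \cite{Reddi}.

\appendix

\section{Proof of the Main Unified Theorem}\label{app:main}

Recall that $\delta_k=\E[f(x^k)-f^*]\ge0$ and $r_k=\E[\ns{\nabla f(x^k)}]$. We first prove \eqref{eq:bound} under the conditions $L\eta B\le1$ and $L\eta^2A\le1/K$, and then substitute the parameters \eqref{eq:params}.

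\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) \emph{First summation.} Fix $t\in\{0,\dots,K\}$. Take expectations in \eqref{eq:sigma}, sum over $k<t$, and drop $\E[\sigma_t^2]\ge0$:
\[
\rho\sum_{k<t}\E[\sigma_k^2]\le\sigma_0^2+\sum_{k<t}(2A_2\delta_k+B_2r_k+C_2).
\]
Summing \eqref{eq:g} in the same way and inserting this bound gives
\begin{equation}\label{eq:sumg}
\sum_{k<t}\E[\ns{g^k}]\le D_1\rho^{-1}\sigma_0^2+\sum_{k<t}(2A\delta_k+Br_k+C).
\end{equation}
By \eqref{eq:smooth} and unbiasedness, $\delta_{k+1}\le\delta_k-\eta r_k+\frac12L\eta^2\,\E[\ns{g^k}]$. Sum this over $k<t$, insert \eqref{eq:sumg}, and use $L\eta B\le1$ and $L\eta^2A\le1/K$:
\begin{equation}\label{eq:once}
\delta_t+\frac\eta2\sum_{k<t}(r_k-L\eta C)\le\Delta_0'+\frac1K\sum_{k<t}\delta_k.
\end{equation}

\emph{Second summation.} Add \eqref{eq:once} over $t=0,\dots,K$. Each $\delta_k$ gets the coefficient $1$ on the left and $(K-k)/K\le1$ on the right. Since $\delta_k\ge0$, all these terms can be dropped:
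\[
\frac\eta2\sum_{0\le k<t\le K}(r_k-L\eta C)\le(K+1)\Delta_0'.
\]
The sum has $K(K+1)/2$ terms. By the definition of $\hx$, their average is $\E[\ns{\nabla f(\hx)}]-L\eta C$. This proves \eqref{eq:bound}.

\medskip
(ii) The stepsize in \eqref{eq:params} satisfies the conditions of (i), because $\ln2\le1$, and it gives $L\eta C\le\epsilon^2/2$. The three lower bounds on $K$, with $12\ln2\ge8$ for the middle one, give
\[
\eta K=\min\left\{\frac K{LB},\ \sqrt{\frac{K\ln2}{LA}},\ \frac{K\epsilon^2}{2LC}\right\}\ge\frac{8\Delta_0'}{\epsilon^2}.
\]
Hence $(\E[\|\nabla f(\hx)\|])^2\le\E[\ns{\nabla f(\hx)}]\le\epsilon^2/2+\epsilon^2/2$ by \eqref{eq:bound}. The same lines apply with $1$ and $8$ in place of $\ln2$ and $12$.
\end{proof}

\topic{Remark}
One could omit the second summation and absorb a maximum instead, in the manner of \cite{Wu}. If $\theta:=L\eta^2AK<1$, then \eqref{eq:once} holds with its last term replaced by $\theta\max_{k\le K}\delta_k$. Solving for the maximum and then taking $t=K$ gives
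\[
\frac1K\sum_{k<K}r_k\le\frac1{1-\theta}\left(\frac{2\Delta_0'}{\eta K}+L\eta C\right).
\]
This has the right order but does not prove the theorem. The choice \eqref{eq:params} allows $\theta=\ln2$ and $L\eta C=\epsilon^2/2$ together, and then the right side exceeds $1.6\,\epsilon^2$.

\section{Proofs for the Special Cases}\label{app:cases}

\subsection{SGD method}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Assumption~\ref{asp:est} holds with $(A_1,B_1,C_1)=(A,B,C)$, $\rho=1$, $\sigma_k^2\equiv0$ and all other constants zero. Then $\Delta_0'=\Delta_0$, and the last sentence of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{SVRG method}

\begin{proof}[Proof of Corollary~\ref{cor:svrg}]
By Jensen's inequality $f$ is $L$-smooth. The estimator is unbiased and takes finitely many values. Since the $b$ indices are independent,
\[
\E[\ns{g^k}]\le r_k+\frac{L^2}b\,\E[\ns{x^k-w^k}]
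\le r_k+\frac{L^2\eta^2\ell}b\sum_{j=\ell\lfloor k/\ell\rfloor}^{k-1}\E[\ns{g^j}],
\]
where the second step is the Cauchy--Schwarz inequality. Sum over $k<t$. Each $j<t$ occurs at most $\ell$ times, and $L^2\eta^2\ell^2/b=\frac14$. Therefore $\sum_{k<t}\E[\ns{g^k}]\le\frac43\sum_{k<t}r_k$, which is \eqref{eq:cumulative} with $B=\frac43$ and $S=A=C=0$. As $L\eta B=\frac23\le1$, the proof of Theorem~\ref{thm:main}(i) applies with this inequality in place of \eqref{eq:sumg}. It gives $\E[\ns{\nabla f(\hx)}]\le4\Delta_0/(\eta K)=8L\Delta_0/K$.
\end{proof}

\end{document}
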